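# Stochastic Decomposition for Batch Processor Sharing with General Service Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Batch Processor-Sharing (BPS) queue with hyper-exponential service time, the expected response time of a job of size $x$ is $x/(1-\rho)$ plus a bounded increasing term. We ask whether the response time itself splits in this way. For Poisson batches, any distribution of the i.i.d. job sizes and load $\rho<1$, it does: it is a process with stationary increments plus an independent, eventually constant penalty. The proof finds a product form for the stationary state, in which groups of jobs take the place of jobs. We deduce that the stationary queue length $Q$ always satisfies $P(Q\ge n)\ge\rho^n$, and that this bound is sharp. For a class of heavy-tailed sizes and light-tailed batches, including Pareto sizes with bounded or geometric batches, we prove that $P(Q=n)\sim(1-\rho)\sigma^n$ for some $\sigma\in[\rho,1)$. The decomposition and the bound are applied to Two Level Processor Sharing (TLPS).

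**Key words:** Batch Processor Sharing, Two Level Processor Sharing, stochastic decomposition, branching process, heavy tails.

## 1 Introduction

The Processor-Sharing (PS) queue owes much of its use in performance modelling to two formulas. With single Poisson arrivals, the number of jobs has distribution $(1-\rho)\rho^n$, and a job of size $x$ has expected response time $x/(1-\rho)$, for every job size distribution [7, 9]. Both formulas fail when jobs arrive in batches.

Kleinrock *et al.* [10] derived an integral equation for the expected conditional response time $\alpha(x)$ in the BPS queue. Avrachenkov *et al.* [1] showed that $\alpha(x)-x/(1-\rho)$ is nonnegative and bounded when the batch size has a finite second moment. For hyper-exponential sizes with $N<\infty$ phases, Osipova [13] obtained

$$\alpha(x)=\frac{x}{1-\rho}+\sum_{k=1}^N\frac{c_k}{b_k}\bigl(1-e^{-b_kx}\bigr),\tag{1}$$

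where the $-b_k<0$ are the zeros of a rational function and the $c_k>0$ are explicit. The resulting concavity of $\alpha$ was also proved by Kim and Kim [8].

Less is known about distributions. Grishechkin [4] represented the queue by a Crump–Mode–Jagers branching process and characterized its transforms by nonlinear integral equations; see also Lu [12]. Guillemin *et al.* [5, 6] studied sojourn time distributions for exponential sizes and geometric batches. Rege and Sengupta [14] decomposed the response time, given the jobs found on arrival, into independent contributions of those jobs.

We ask whether the two terms of (1) are the means of two independent random variables, and show that they are, for every job size distribution. The main step is to split the stationary state itself. To our knowledge this splitting is new, as are its three consequences:

- If $\alpha(x)<\infty$, the centred response time is larger in the convex order than with single arrivals at the same load.
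- The queue length is stochastically at least as large as with single arrivals.
- Under the tail conditions (H1) and (H2) of Section 2.4, batching changes the ratio in $(1-\rho)\rho^n$ but asymptotically preserves the factor $1-\rho$.

Our tool is a queue with "minus one" permanent job. It is suggested by the fact that, with single arrivals, the response time in the presence of $j$ permanent jobs is a sum of $j+1$ independent copies of the ordinary one (see Yashkov [15] and its references). This queue divides the jobs into groups which reproduce one at a time, as jobs do in the branching process of the ordinary PS queue [11]. The law of a group is not explicit in general, and our results do not require it to be.

Batches also arise inside the TLPS discipline, whose low priority queue is a BPS queue. We show that TLPS always holds stochastically at least as many jobs beyond the threshold as PS does.

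Section 2 treats BPS and Section 3 treats TLPS. One technical lemma is proved in the Appendix.

## 2 The Analysis of the BPS Queue

### 2.1 Main definitions

Batches arrive in a Poisson process of rate $\lambda$. The batch size $K\ge1$ has generating function $G$ and mean $\bar n$, and we put $\Lambda=\lambda\bar n$. Job sizes are i.i.d. copies of $S>0$, independent of the batch sizes, with distribution $B$, tail $\bar B$ and mean $m$. Throughout, $\rho=\Lambda m<1$.

A *state* $\xi$ is a finite multiset of remaining job sizes. We write $|\xi|$ for the number of jobs, $0$ for the empty state, and $+$ for superposition. For measurable $f:(0,\infty)\to[0,1]$, let $f^\xi=\prod_{s\in\xi}f(s)$. The values $Ef^\xi$ determine the law of a random state. The stationary state of the queue is $X$, and $Q=|X|$.

A tagged job of size $x$ finds the state $X$ and brings an independent set $\chi$ of companions, with $P(|\chi|=j-1)=jP(K=j)/\bar n$. Its response time is $V(x)$, and $\alpha(x)=EV(x)$. We regard $V$ as a process in $x$ by letting the tagged job stay forever and recording when it has received service $x$.

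For $c\in\{-1,0,1\}$, a *$c$-process* is the following Markov process on states. All remaining sizes decrease at unit speed, a job leaves when its size reaches zero, and fresh batches are added at rate $\lambda(|\xi|+c)^+$. The $0$-process is a branching process in which each job produces batches at rate $\lambda$. Since rates add,

$$\text{a $1$-process plus an independent $0$-process is a $1$-process.}\tag{2}$$

Let $\xi_t$ be a $0$-process and $\zeta_t$ a $(-1)$-process, each started from one batch. We call $\zeta$ a *group* and denote by $\tau$ the time at which it becomes empty. Define

$$A(f)=\lambda E\int_0^\infty f^{\xi_t}\mathbf 1\{\xi_t\ne0\}\,dt,\qquad \beta(\cdot)=\lambda E\int_0^\tau\mathbf 1\{\zeta_t\in\cdot\}\,dt.$$

Thus $\beta$ is a measure on nonempty states, of mass $r=\lambda E\tau$. We write

$$\beta(f)=\int f^\zeta\beta(d\zeta),\qquad \beta^\bullet(f)=\int|\zeta|f^\zeta\beta(d\zeta),\qquad \beta_j=\beta\{|\zeta|=j\}.$$

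For a constant $f=z$ we have $\beta(z)=\sum_{j\ge1}\beta_jz^j$. With single arrivals a group is one job, and $\beta(z)=\rho z$.

### 2.2 The stationary state for the BPS model

We begin with the standard time change [4].

**Lemma 1.** We have $\lambda E\int_0^\infty|\xi_t|\,dt=\rho/(1-\rho)$ and

$$Ef^X=(1-\rho)\Bigl(1+\lambda E\int_0^\infty|\xi_t|f^{\xi_t}\,dt\Bigr).$$

**Proof.** During a busy period, measure time by the service given to each job present. An increment $dt$ of this clock takes real time $|\xi|\,dt$, so batches arrive at rate $\lambda|\xi|$ and the busy period becomes $\xi_t$. Its real length is $\int|\xi_t|dt$, with mean $\bar nm/(1-\rho)$. An idle period has mean $1/\lambda$. The renewal-reward theorem gives the formula. ∎

In particular $A(1)<\infty$. The next lemma is the key step.

**Lemma 2.** We have $r<1$ and $e^{-A(f)}=1-\beta(f)$.

**Proof.** Take a group $\zeta$. At the points of an independent Poisson process of rate $\lambda$ that fall in $(0,\tau)$, start independent copies of $\xi$. Let $\xi'_t$ be their sum at time $t$. Batches are added to $\zeta_t+\xi'_t$ at rate

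$$\lambda(|\zeta_t|-1)^++\lambda\mathbf 1\{t<\tau\}+\lambda|\xi'_t|=\lambda|\zeta_t+\xi'_t|.$$

Hence $\zeta+\xi'$ has the law of $\xi$. This also shows that $r\le\beta^\bullet(1)\le\rho/(1-\rho)$.

Put $g(t)=Ef^{\xi_t}$ and $Y(t)=\exp\bigl(\lambda\int_0^t(1-g)\bigr)$. The function $Y$ increases to $Y(\infty)=e^{A(1)-A(f)}<\infty$. By the exponential formula for Poisson processes,

$$E\bigl[f^{\xi'_t}\mid\zeta\bigr]=Y\bigl((t-\tau)^+\bigr)/Y(t).$$

Therefore

$$g(t)Y(t)=E[f^{\zeta_t};\tau>t]+E[Y(t-\tau);\tau\le t].$$

Substituting this in $Y'=\lambda Y-\lambda gY$ and integrating, we obtain the linear equation

$$Y(t)=1+\lambda\int_0^tP(\tau>s)Y(t-s)\,ds-\lambda\int_0^tE[f^{\zeta_s};\tau>s]\,ds.$$

As $t\to\infty$, dominated convergence gives $(1-r)e^{A(1)-A(f)}=1-\beta(f)$. The choice $f=0$ gives $(1-r)e^{A(1)}=1$, and both assertions follow. ∎

Now start independent copies of $\xi$ at the points of a Poisson process of rate $\lambda$ on the whole real line. Their sum $\eta_t$ is a stationary $1$-process. By Lemmas 1 and 2,

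$$E|\eta_0|=\frac{\rho}{1-\rho},\qquad Ef^{\eta_0}=e^{A(f)-A(1)}=\frac{1-r}{1-\beta(f)}.\tag{3}$$

So $\eta_0$ is the sum of a geometric number of i.i.d. states of law $\beta/r$.

**Theorem 3.** The stationary state of the BPS queue satisfies

$$Ef^X=(1-\rho)\Bigl(1+\frac{\beta^\bullet(f)}{1-\beta(f)}\Bigr).\tag{4}$$

Moreover $X\overset d=\eta_0+\Delta$, where $\Delta$ is independent of $\eta_0$ and

$$Ef^\Delta=\frac{1-\rho}{1-r}\Bigl(1+\int(|\zeta|-1)f^\zeta\,\beta(d\zeta)\Bigr).\tag{5}$$

**Proof.** Differentiate $A(zf)=-\log(1-\beta(zf))$ from the left at $z=1$. This gives

$$\lambda E\int_0^\infty|\xi_t|f^{\xi_t}dt=\frac{\beta^\bullet(f)}{1-\beta(f)},$$

and (4) follows from Lemma 1. We can rewrite (4) as

$$Ef^X=\frac{1-r}{1-\beta(f)}\cdot\frac{1-\rho}{1-r}\bigl(1+\beta^\bullet(f)-\beta(f)\bigr).$$

The first factor is $Ef^{\eta_0}$ and the second is the right side of (5). The latter is the generating functional of a nonnegative measure, because $\beta$ is carried by nonempty states. Taking $f=1$ shows that this measure has mass one. ∎

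Formula (4) is a product form: a nonempty queue consists of one size-biased group and an independent geometric number of i.i.d. groups. With single arrivals $\Delta=0$, and (4) is the classical stationary law.

### 2.3 The conditional response time for the BPS model

**Theorem 4.** As processes in $x\ge0$,

$$V(x)\overset d=V^\circ(x)+D(x),$$

where $V^\circ$ and $D$ are independent and have the following properties.

1. $V^\circ$ has stationary increments, $V^\circ(x)$ is infinitely divisible, and $EV^\circ(x)=x/(1-\rho)$.
2. $D$ is nondecreasing, $D(0)=0$, and almost surely $D$ is constant from some finite point on.

With single arrivals $D=0$.

**Proof.** Use the attained service of the tagged job as the clock. If $j$ other jobs are present, an increment $dt$ takes real time $(1+j)dt$. The other jobs therefore form a $1$-process $Z_t$ started from $X+\chi$, and $V(x)=\int_0^x(1+|Z_t|)dt$.

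By Theorem 3 and (2), we may take $Z_t=\eta_t+\delta_t$, where $\delta$ is a $0$-process started from $\Delta+\chi$ and independent of $\eta$. Put

$$V^\circ(x)=\int_0^x(1+|\eta_t|)\,dt,\qquad D(x)=\int_0^x|\delta_t|\,dt.$$

The first assertion follows from the stationarity of $\eta$, its Poisson construction, and (3). The process $\delta$ is a time-changed busy period with finite initial work, so it dies out almost surely. With single arrivals $\Delta=\chi=0$. ∎

This identifies the terms of (1).

**Corollary 5.** Suppose that $B$ is hyper-exponential with $N<\infty$ phases and $EK^2<\infty$. Then

$$ED(x)=\sum_k\frac{c_k}{b_k}\bigl(1-e^{-b_kx}\bigr),\qquad P\bigl(D(\infty)\ne D(x)\bigr)\le\sum_kc_ke^{-b_kx}.$$

**Proof.** The first formula follows from (1) and Theorem 4. Differentiating it gives $P(\delta_x\ne0)\le E|\delta_x|=\sum_kc_ke^{-b_kx}$ for almost every $x$. The probability is right-continuous in $x$, so the bound holds everywhere. ∎

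We return to general $B$. Let $V^{PS}(x)$ be the response time with single arrivals of rate $\Lambda$ and the same $B$. For integrable variables, $U\ge_{cx}U'$ means that $E\phi(U)\ge E\phi(U')$ for all convex $\phi$. It suffices to check convex Lipschitz $\phi$.

**Theorem 6.** We have $V^\circ(x)\ge_{cx}V^{PS}(x)$. If $\alpha(x)<\infty$, then

$$V(x)-\alpha(x)\ \ge_{cx}\ V^{PS}(x)-\frac{x}{1-\rho}.$$

In particular, batching cannot decrease the variance of the conditional response time.

**Proof.** Consider a job born at time $s\in\mathbb R$ in the branching process. Let $L_j(s)$ be the total time spent in $[0,x]$ by this job and its first $j$ generations of descendants. For an interval $I$, let $\Sigma_j(I)$ be the sum of independent copies of $L_j$ over all jobs of a rate $\lambda$ Poisson stream of batches on $I$. Then

$$L_{j+1}(s)\overset d=\operatorname{Leb}\bigl([s,s+S]\cap[0,x]\bigr)+\Sigma_j\bigl((s,s+S)\bigr),\tag{6}$$

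where the stream is independent of $S$. Also $x+\Sigma_j(\mathbb R)$ increases to $V^\circ(x)$, and converges in $L^1$. Primes will denote the same objects for single arrivals of rate $\Lambda$. By Theorem 4, the limit in that model has the law of $V^{PS}(x)$.

Clearly $L_0(s)\overset d=L_0'(s)$. Suppose that $L_j(s)\ge_{cx}L'_j(s)$ for all $s$. The variable $\Sigma_j(I)$ is compound Poisson. Its jump measure $\Pi$ on $(0,\infty)$ has mass at most $\lambda x+A(1)$ and a finite first moment. Likewise $\Pi'$ has finite mass and first moment. A convex Lipschitz $\psi$ with $\psi(0)=0$ is superadditive on $[0,\infty)$, so

$$\int\psi\,d\Pi=\lambda\int_IE\psi\Bigl(\sum_{l=1}^KL_j^{(l)}(s)\Bigr)ds\ge\Lambda\int_IE\psi(L_j(s))\,ds\ge\int\psi\,d\Pi'.$$

Let $U_u$ be compound Poisson with jump measure $u\Pi+(1-u)\Pi'$. For convex Lipschitz $\phi$, the function $\psi_u(y)=E[\phi(U_u+y)-\phi(U_u)]$ is of the type just considered, and

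$$\frac{d}{du}E\phi(U_u)=\int\psi_u\,d(\Pi-\Pi')\ge0.$$

Thus $\Sigma_j(I)\ge_{cx}\Sigma_j'(I)$. Conditioning on $S$ in (6) completes the induction. Taking $I=\mathbb R$ and $j\to\infty$ proves the first assertion. The second follows from Jensen's inequality, since $D(x)-ED(x)$ is centred and independent of $V^\circ(x)$. ∎

### 2.4 The queue length for the BPS model

For $f=z$, formula (4) reads

$$Ez^Q=(1-\rho)\Bigl(1+\frac{z\beta'(z)}{1-\beta(z)}\Bigr).\tag{7}$$

**Theorem 7.** For every job size distribution and every batch size distribution with $\rho<1$,

$$P(Q\ge n)\ge\rho^n,\qquad n\ge1.$$

If $P(K\ge2)>0$, the inequality is strict for every $n\ge2$. For any fixed $\lambda$, $G$ and $m$, all these bounds are approached along one sequence of two-phase hyper-exponential distributions.

**Proof.** By (7), for $n\ge1$,

$$P(Q=n)=(1-\rho)n\beta_n+\sum_{j<n}\beta_jP(Q=n-j).$$

Put $t_n=P(Q\ge n)$ and $d_j=1+(j-1)(1-\rho)$. Summing the recursion and using $t_1=\rho$, we get

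$$t_n=\sum_{j<n}\beta_jt_{n-j}+\sum_{j\ge n}\beta_jd_j.$$

The case $n=1$ and Bernoulli's inequality give, respectively,

$$\sum_j\beta_jd_j=\rho,\qquad \rho^{1-j}\ge d_j,\tag{8}$$

where the inequality is strict for $j\ge2$. If $t_i\ge\rho^i$ for all $i<n$, then

$$t_n\ge\sum_{j<n}\beta_j\rho^{n-j}+\sum_{j\ge n}\beta_jd_j\ge\rho^{n-1}\sum_j\beta_jd_j=\rho^n.$$

If $P(K\ge2)>0$, then $\beta_j>0$ for some $j\ge2$, and the second inequality is strict for $n\ge2$.

For sharpness, suppose that a job in the initial batch of a group has size $S$ exceeding the total size $W$ of the others. With probability $e^{-\lambda W}$ no batch is ever added, and this job is then alone for a time at least $S-W$. Summing over the jobs of the batch and using Jensen's inequality gives

$$\beta_1\ge\Lambda E\bigl[(S-W)^+e^{-\lambda W}\bigr]\ge\Lambda E\bigl[(m-W)^+e^{-\lambda W}\bigr],$$

where $W$ is now the total size of $\chi$, independent of $S$. Take

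$$\bar B(x)=(1-\varepsilon)e^{-x/(\varepsilon m)}+\varepsilon e^{-\varepsilon x/m'},\qquad m'=m(1-\varepsilon+\varepsilon^2).$$

The mean is $m$, while $W\to0$ in probability as $\varepsilon\to0$. Hence $\liminf\beta_1\ge\rho$. By (8), $\beta_1\to\rho$ and $\sum_{j\ge2}j\beta_j\to0$. So (7) tends to $(1-\rho)/(1-\rho z)$. ∎

We next consider heavy tails, which hyper-exponential distributions are often used to approximate. We need two conditions.

**(H1)** The tail $\bar B$ is positive, $\int_0^x\bar B(x-y)\bar B(y)dy\sim2m\bar B(x)$ as $x\to\infty$, and $h(x)=\bar B(x)/\int_x^\infty\bar B$ is square integrable.

**(H2)** Either $G$ has radius of convergence $R=\infty$, or $1<R<\infty$, $G(R)=\infty$ and $B$ has a density with bounded hazard rate.

The convolution condition in (H1) defines the class $\mathcal S^*$ [3]. Condition (H1) holds for regularly varying tails of index $-a<-1$, for lognormal distributions, and for Weibull distributions with shape less than $1/2$. Condition (H2) covers all bounded batches. It also covers geometric batches with the Pareto tail $(1+x)^{-a}$.

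**Lemma 8.** Under (H1) and (H2), there is $z_*>1$ with $\beta(z_*)=1$ and $\beta'(z_*)<\infty$.

**Proof.** See Section 5. ∎

**Theorem 9.** Under (H1) and (H2), with $\sigma=1/z_*$,

$$P(Q=n)\sim(1-\rho)\,\sigma^n,\qquad n\to\infty.$$

Here $\rho\le\sigma<1$, and $\sigma=\rho$ only for single arrivals.

**Proof.** The numbers $\tilde\beta_j=\beta_jz_*^j$ form a probability distribution with finite mean. It is aperiodic, because $B$ has unbounded support and so the first lower bound for $\beta_1$ in the preceding proof is positive. Let $u_n\le1$ be its renewal sequence. The discrete renewal theorem [2, Ch. XIII] gives $u_n\to1/\sum_jj\tilde\beta_j$. By (7) and dominated convergence,

$$z_*^nP(Q=n)=(1-\rho)\sum_{j\le n}j\tilde\beta_ju_{n-j}\longrightarrow1-\rho.$$

Finally, (8) gives $\beta(1/\rho)\ge1$, with equality only for single arrivals. ∎

Some condition on the tail of $B$ is necessary. For exponential sizes and $P(K=j)=(1-p)p^{j-1}$ with $p>0$, the balance equations give

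$$Ez^Q=(1-\rho)\frac{1-pz}{1-\sigma z},\qquad \sigma=p+\rho(1-p).$$

Thus $P(Q=n)=(1-\rho)\kappa\sigma^n$ for $n\ge1$, with $\kappa=1-p/\sigma<1$. In this case (7) gives $\beta(z)=1-(1-\sigma z)^\kappa$, whose derivative at $1/\sigma$ is infinite.

## 3 The Analysis of the TLPS Model

### 3.1 Main definitions

In this section jobs arrive singly at Poisson rate $\lambda$. Their sizes $S$ have an arbitrary distribution $F$, and $\rho=\lambda ES<1$. Fix a threshold $\theta>0$ with $\bar F(\theta)>0$. A job stays in the high priority queue until it finishes or has received service $\theta$. If it needs more, it moves to the low priority queue, which is served only while the high priority queue is empty. Each queue uses PS. Put

$$\rho_\theta=\lambda E\min(S,\theta),\qquad \rho'=\frac{\rho-\rho_\theta}{1-\rho_\theta}.$$

Let $M$ be the stationary number of low priority jobs, and $T(x)$ the response time of a job of size $x$.

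Following [9], delete the high priority busy periods from the time axis. Each becomes an instant at which a possibly empty batch enters the low priority queue. These instants form a Poisson process of rate $\lambda$, and the mean batch size is $\bar F(\theta)/(1-\rho_\theta)$. The remaining sizes are i.i.d. with tail $\bar F(\theta+x)/\bar F(\theta)$. Ignoring the empty batches, we obtain a BPS queue with load $\rho'$. We denote its stationary state by $X$.

### 3.2 The queue length and response time for the TLPS model

**Lemma 10.** In steady state, the low priority state at the most recent instant when the high priority queue was empty has the law of $X$. It is independent of the high priority busy period in progress, if any, and of future arrivals.

**Proof.** The high priority queue alternates between independent exponential idle periods and i.i.d. busy periods, each marked by the batch it produces. Look backwards from the stated instant. The first idle stretch is exponential with rate $\lambda$, and the earlier periods have their ordinary independent laws. All of them are independent of the current busy period and of the future. This past is therefore a stationary input for the BPS queue above. ∎

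**Theorem 11.** For every $F$ and $\theta$ as above, the following hold.

1. $P(M\ge n)\ge(\rho')^n$ for all $n$. Equivalently, $M$ is stochastically at least as large as the number of jobs with attained service above $\theta$ in the ordinary PS queue with the same input.
2. As processes in $x>0$, $T(\theta+x)\overset d=T^\circ(x)+D_\theta(x)$ with independent terms. The process $T^\circ$ has stationary increments and mean $x/(1-\rho)$. The process $D_\theta$ is nonnegative, nondecreasing and almost surely eventually constant.

**Proof.** No low priority job leaves during a high priority busy period. By Lemma 10, $M$ stochastically dominates $|X|$, and Theorem 7 gives the bound.

In the ordinary PS queue the number of jobs is geometric with parameter $\rho$, and their attained services are i.i.d. with density $\bar F/ES$ [7]. Each exceeds $\theta$ with probability $1-\rho_\theta/\rho$. The thinned count is geometric with parameter $\rho'$. This proves the first assertion.

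For the second, let $T_0$ be the time from the arrival of the tagged job to the end of its high priority busy period. Let $\chi$ consist of the other jobs demoted in that period. By Lemma 10, the tagged job then shares the low priority queue with $X+\chi$, where $X$ is independent of $(T_0,\chi)$.

Mark every later batch, including the empty ones, by the length of the busy period producing it. Property (2) also holds with marks. As in Theorem 4, write the other low priority jobs as $\eta_t+\delta_t$, with $\delta_0=\Delta+\chi$. Define

$$T^\circ(x)=\int_0^x(1+|\eta_t|)\,dt+\{\text{sum of the marks of }\eta\text{ in }(0,x]\},$$

$$D_\theta(x)=T_0+\int_0^x|\delta_t|\,dt+\{\text{sum of the marks of }\delta\text{ in }(0,x]\}.$$

These terms are independent and add up to the response time. The marked process $\eta$ is stationary, and $\delta$ dies out. Marks of $\eta$ occur at rate $\lambda(1+|\eta_t|)$ and have mean $\rho_\theta/(\lambda(1-\rho_\theta))$. Hence

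$$ET^\circ(x)=\frac{x}{1-\rho'}\Bigl(1+\frac{\rho_\theta}{1-\rho_\theta}\Bigr)=\frac{x}{1-\rho}.\qquad∎$$

## 4 Conclusion

The stationary BPS queue has a product form in terms of groups of jobs. As a result, the split of the expected response time in (1) comes from a decomposition into independent processes, valid for every job size distribution. The geometric law of the ordinary PS queue is a sharp stochastic lower bound for the queue length. Under (H1) and (H2), its factor $1-\rho$ is also the exact asymptotic constant. The decomposition and the lower bound carry over to TLPS.

## 5 Appendix

**Lemma 8.** Under (H1) and (H2), there is $z_*>1$ with $\beta(z_*)=1$ and $\beta'(z_*)<\infty$.

**Proof.** Put $k=\Lambda\bar B$ and $\bar k(t)=\int_t^\infty k$, so that $h=k/\bar k$. Fix $\gamma_0>1$ with $\gamma_0\rho<1$. The letter $C$ denotes finite constants.

We use two facts about $\mathcal S^*$ [3, Ch. 3 and 4]. First, $\bar B(t-s)\sim\bar B(t)$ for fixed $s$. Hence $h$ is bounded and tends to zero. Second, the density $\bar B/m$ satisfies Kesten's bound: for each $\varepsilon>0$, its $j$-fold convolution is at most $C(1+\varepsilon)^j\bar B/m$ for all $j$. The bound holds on all of $[0,\infty)$, since this density is bounded, positive and nonincreasing. Therefore

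$$\sum_{j\ge1}\gamma_0^jk^{*j}\le C_1k.\tag{9}$$

Lemma 2 gives $A(z)=\sum_{j\ge1}\beta(z)^j/j$. This is an identity of power series with nonnegative coefficients, so it holds for all $z\ge0$. Thus $A(z)<\infty$ exactly when $\beta(z)<1$. Define

$$z_*=\sup\{z:\beta(z)<1\}.$$

Then $1\le z_*<\infty$ and $\beta(z_*)\le1$.

For $z\ge1$, let $\Phi(t)$ be the generating function, at $z$, of the number of jobs at time $t$ in a $0$-process started from one job of size $S$. Put $q=\lambda(G(\Phi)-1)$, so that $\int_0^\infty q=A(z)-A(1)$. Conditioning on the first job gives

$$\Phi(t)=Ee^{H(t,S)},\qquad H(t,s)=\mathbf 1\{s>t\}\log z+\int_{(t-s)^+}^tq.\tag{10}$$

This is a fixed point equation $q=\Gamma_z(q)$ with $\Gamma_z$ monotone. Counting one generation at a time shows that $q$ is the increasing limit of the iterates of $\Gamma_z$ started from zero. Hence $q\le\tilde q$ whenever $\tilde q\ge0$ and $\Gamma_z(\tilde q)\le\tilde q$.

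Suppose that $z>1$ and $q$ is locally integrable. Set $Y(t)=\exp(-\int_0^tq)$ for $t\ge0$, and $Y(t)=z$ for $t<0$. Let $y=qY$, and let $\nu$ be the measure with density $y$ on $(0,\infty)$ and an atom $z-1$ at zero. Equation (10) says that $\Phi(t)Y(t)=EY(t-S)$. It follows that

$$\Lambda(\Phi-1)Y=k*\nu,\qquad y=\gamma\cdot(k*\nu),\qquad \gamma=\frac{G(\Phi)-1}{\bar n(\Phi-1)}\ge1.\tag{11}$$

Integrating $y\ge k*\nu$ over $(t,\infty)$ gives

$$Y(t)\ge(\bar k*\nu)(t)\ge(z-1)\bar k(t).\tag{12}$$

*Step 1. At $z=z_*$ we have $\sup_t\Phi(t)<R$, and so $q$ is bounded.*

This is trivial if $z_*=1$. Otherwise, by monotone convergence, it suffices to find a bound below $R$ that is uniform in $1<z<z_*$. For such $z$ the function $q$ is integrable.

If $R=\infty$, then (11) and (12) give $\Lambda(\Phi-1)\le\sup h$.

In the other case of (H2), let $h_0$ bound the hazard rate of $B$. Then $(k*\nu)(t+s)\ge e^{-h_0s}(k*\nu)(t)$, so

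$$\Phi(t+s)-1\ge(\Phi(t)-1)\exp\int_t^{t+s}(q-h_0).$$

Here $q$ is continuous with values in $[0,\infty]$. If $q(t)>h_0$, this inequality prevents $q$ from ever returning to $h_0$, which contradicts integrability. Hence $G(\Phi)\le1+h_0/\lambda$. This suffices because $G(R)=\infty$.

*Step 2. We have $\beta(z_*)=1$, and hence $z_*>1$.*

Suppose that $\beta(z_*)<1$, so that $q$ is integrable at $z_*$. Then $H$ is bounded, and $H(t,s)\to0$ as $t\to\infty$ for fixed $s$. The kernel

$$w(t,s)=\lambda G'(\Phi(t))\,E[e^{H(t,S)};S>s]$$

is at most $C\bar B(s)$ and tends to $k(s)$ as $t\to\infty$. Let $v\ge0$ be the locally bounded solution of the linear Volterra equation

$$v(t)=\gamma_0\Bigl(w(t,t)+\int_0^tw(t,t-u)v(u)\,du\Bigr).$$

The quantity $\gamma_0\int_0^\infty w(u+s,s)ds$ is bounded and tends to $\gamma_0\rho<1$ as $u\to\infty$. Integrating the equation therefore gives $\int_0^Tv\le C+\rho_1\int_0^Tv$ for some $\rho_1<1$ and all $T$. So $v$ is integrable.

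Replace $(z_*,q)$ in (10) by $(z_*e^\varepsilon,q+\varepsilon v)$. This adds $\varepsilon H_1$ to $H$, where

$$H_1(t,s)=\mathbf 1\{s>t\}+\int_{(t-s)^+}^tv$$

is bounded. By Step 1 and the mean value theorem, uniformly in $t$ as $\varepsilon\downarrow0$,

$$\Gamma_{z_*e^\varepsilon}(q+\varepsilon v)-q\le(1+o(1))\,\varepsilon\lambda G'(\Phi)E\bigl[e^{H(t,S)}H_1(t,S)\bigr]=(1+o(1))\frac{\varepsilon v}{\gamma_0}.$$

For small $\varepsilon$ this is at most $\varepsilon v$. The solution at $z_*e^\varepsilon$ is then bounded by the integrable function $q+\varepsilon v$. Thus $A(z_*e^\varepsilon)<\infty$, contrary to the definition of $z_*$.

*Step 3. At $z=z_*$ we have $q(t)\le Ch(t)$ for all large $t$.*

By Step 1, relations (11) and (12) hold at $z_*$. Choose $q_0>0$ so that $q(t)\le q_0$ implies $\gamma(t)\le\gamma_0$. Choose $\varepsilon>0$ so small that $2\varepsilon C_1<q_0$ and that $\Lambda(\Phi(t)-1)\le2\varepsilon$ implies $q(t)<q_0$. Choose $L>0$ with $h\le\varepsilon$ on $[L,\infty)$.

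For $t_0>L$, let $\nu_0$ be the restriction of $\nu$ to $[0,t_0]$. For $t\ge t_0$, split the convolution at distance $L$ from $t$ and use (12):

$$(k*\nu_0)(t)\le\varepsilon Y(t)+\Lambda\bigl(Y(t_0-L)-Y(t_0)\bigr)\mathbf 1\{t<t_0+L\}.$$

For $t<t_0+L$ we have $Y(t_0)\le e^{L\sup q}Y(t)$. Also $Y(t)\ge(z_*-1)\rho\exp(-\int_0^th)$ by (12), so $Y$ decays more slowly than any exponential. We can therefore choose $t_0$ with $Y(t_0-L)/Y(t_0)$ so close to one that

$$k*\nu_0\le2\varepsilon Y\quad\text{on }[t_0,\infty).\tag{13}$$

In particular $q(t_0)<q_0$, by (11).

Suppose that $q\le q_0$ on $[t_0,t_1]$, and let $y_1=y\mathbf 1_{(t_0,t_1]}$. By (11), $y_1\le\gamma_0k*\nu_0+\gamma_0k*y_1$. We iterate this inequality. The remainder vanishes because $y_1$ is bounded and $\gamma_0\rho<1$. Using (9) and (13), we obtain

$$y\le C_1\,k*\nu_0\le2\varepsilon C_1Y\quad\text{on }(t_0,t_1].\tag{14}$$

Thus $q(t_1)<q_0$. By (11), $q$ is right-continuous and has no upward jumps. It therefore never reaches $q_0$ after $t_0$, and (14) holds on $(t_0,\infty)$.

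Since $\nu_0$ has mass at most $z_*$, we get $y(t)\le C_1z_*k(t-t_0)\le Ck(t)$ for $t>t_0$. Dividing by (12) gives $q\le Ch$.

*Step 4. We have $\beta'(z_*)<\infty$.*

For $1<z<z_*$, put $\omega(t)=-\partial_zY(t)$. Differentiation is justified because $\Phi$, $q$ and the integrals of $q$ are power series in $z$ that converge beyond $z$ and have nonnegative nonconstant coefficients. We have $\omega=-1$ on $(-\infty,0)$ and $\omega(0)=0$. As $t\to\infty$,

$$\omega(t)\to e^{A(1)-A(z)}A'(z)=\frac{\beta'(z)}{1-r}.$$

Differentiating $Y'=-\lambda(G(\Phi)-1)Y$ and $\Phi(t)Y(t)=EY(t-S)$ with respect to $z$ gives

$$\omega'=a\,\omega+\lambda G'(\Phi)\bigl(\bar B+\bar B*\omega'\bigr),\qquad a=\lambda\bigl[(\Phi-1)G'(\Phi)-G(\Phi)+1\bigr].\tag{15}$$

Since $\Phi$ increases with $z$, Steps 1 and 3 give bounds that are uniform in $z<z_*$. The coefficients of (15) are bounded, $\Phi(t)\to1$, and $0\le a\le C(\Phi-1)^2\le Ch^2$ for large $t$. By (H1) there is $t_2$, independent of $z$, such that

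$$\lambda mG'(\Phi)\le\gamma_0\rho\ \text{ on }[t_2,\infty),\qquad\int_{t_2}^\infty a\le\frac{1-\gamma_0\rho}{2}.$$

Let $J(T)=1+\int_0^T|\omega'|$. Equation (15) gives $J'\le CJ$, so $J(t_2)\le e^{Ct_2}$. Taking absolute values in (15) and integrating over $(t_2,T)$ gives

$$J(T)\le J(t_2)+\frac{1+\gamma_0\rho}{2}J(T).$$

So $J$ is bounded uniformly in $T$ and $z$. Hence $\beta'(z)$ stays bounded as $z\uparrow z_*$, and monotone convergence gives $\beta'(z_*)<\infty$. ∎

## References

1. K. Avrachenkov, U. Ayesta, P. Brown. Batch arrival processor-sharing with application to multi-level processor-sharing scheduling. *Queueing Systems* 50 (2005), 459–480.
2. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
3. S. Foss, D. Korshunov, S. Zachary. *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd ed. Springer, 2013.
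4. S. Grishechkin. On a relationship between processor-sharing queues and Crump–Mode–Jagers branching processes. *Adv. Appl. Probab.* 24 (1992), 653–698.
5. F. Guillemin, V. Quintuna Rodriguez, A. Simonian. Sojourn time in a processor sharing queue with batch arrivals. *Stochastic Models* 34 (2018).
6. F. Guillemin, A. Simonian, R. Nasri, V. Quintuna Rodriguez. Asymptotic analysis of the sojourn time of a batch in an $M^{[X]}/M/1$ processor sharing queue. arXiv:2104.09273.
7. F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
8. J. Kim, B. Kim. Concavity of the conditional mean sojourn time in the M/G/1 processor-sharing queue with batch arrivals. *Queueing Systems* 58 (2008), 57–64.
9. L. Kleinrock. *Queueing Systems*, Vol. 2. Wiley, 1976.
10. L. Kleinrock, R. R. Muntz, E. Rodemich. The processor-sharing queueing model for time-shared systems with bulk arrivals. *Networks* 1 (1971), 1–13.
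11. A. Lambert, F. Simatos, B. Zwart. Scaling limits via excursion theory: interplay between Crump–Mode–Jagers branching processes and processor-sharing queues. *Ann. Appl. Probab.* 23 (2013), 2357–2381.
12. Y. Lu. Stationary performance analysis of Grishechkin processor-sharing queues: an integral equation approach. arXiv:2103.09309.
13. N. Osipova. Batch processor sharing with hyper-exponential service time. INRIA Research Report 6180 (2007), arXiv:0705.0425.
14. K. M. Rege, B. Sengupta. A decomposition theorem and related results for the discriminatory processor sharing queue. *Queueing Systems* 18 (1994), 333–351.
15. S. F. Yashkov. Explicit formulas for the moments of the sojourn time in the M/G/1 processor sharing queue with permanent jobs. arXiv:math/0512281.
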